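# How Many Arms Can Confounded and Selection Biased Offline Data Prune? A Max-Flow Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bounds from biased offline data let a bandit agent ignore every arm whose upper bound lies below the best mean reward. We ask how many arms can be pruned in this way on a given feature-level causal graph. With $n$ features of $k$ values each there are $k^n$ arms. We show that the largest number of arms whose means a logging policy can be guaranteed to pin down is $(1-o(1))k^r$, where $r$ is the value of an explicit maximum flow. The result allows any arrangement of independent hidden causes. It assumes that arms set the parents of the reward, that no directed edge lies inside a c-component of the logged variables, and that selection probabilities have a positive floor. The exponent can equal $n$ even when every feature is confounded with the reward and no instrument exists, because features can audit one another through their shared hidden causes. We also derive a closed-form causal bound and determine when the choice of logging policy can reduce worst-case regret by more than a constant factor.

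## 1 Introduction

Online recommendation systems usually start with logs of past decisions. These logs are biased: hidden variables affect both the items shown and the rewards, and only some records are kept. A safe way to use them is to compute an interval for each arm's mean and clip the agent's confidence bounds to it (Zhang and Bareinboim 2017).

Huang and Wu (2024) extended this approach to arms that are vectors of features in a causal graph, with confounding and selection present together. They relate the gain to the number $N^-_{pcb}$ of arms whose causal upper bound falls below the optimal mean, but do not determine how large this number can be. We ask: *for a given graph, how many arms could offline data prune?*

Existing closed-form bounds suggest very few. Suppose that the arms set the parents of the reward and that one of these parents is confounded with it. Then the reward's c-factor is not identifiable, and Huang and Wu's procedure bounds it by $[0,1]$. Even without selection, the natural bounds of Manski (1990) prune at most $1/\Delta$ arms when the optimal mean is $1-\Delta$. We show that the sharp bounds can prune almost all arms on some of these graphs, and only a vanishing fraction on others that differ by a single edge.

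We make three contributions. 1) We derive a closed-form causal bound that becomes tight when confounded features are predictable from the others. 2) We define a polynomial-time graph parameter $r$ and prove matching upper and lower bounds $(1-o(1))k^r$ on the number of arms that a logging policy can pin down. This is our main result. 3) When all logged variables are features, we show that some logging policy improves worst-case regret by an unbounded factor exactly when $r=n$.

## 2 Background

We use structural causal models (Pearl 2009) and list the hidden variables explicitly.

**Definition 1 (Feature-Level Causal Model).** A graph $\mathcal G$ specifies:

1. logged variables $\mathbf V$, each with $k$ values, and a directed acyclic graph on them with parent sets $pa(i)$;
2. features $\mathbf X\subseteq\mathbf V$, with $|\mathbf X|=n$;
3. a family $\mathcal E$ of nonempty subsets of $\mathbf V$, called *sources*, which contains all singletons;
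4. a subfamily $\mathcal B\subseteq\mathcal E$ of *confounders*.

A model on $\mathcal G$ has independent hidden variables $\omega=(\omega_e)_{e\in\mathcal E}$, equations $V_i=f_i(V_{pa(i)},(\omega_e)_{e\ni i})$, and a Bernoulli reward $Y$ with mean $h(\mathbf X,\omega_{\mathcal B})$.

Thus a source is named by the logged variables that it feeds, and a confounder also feeds $Y$. In a semi-Markovian graph, each bidirected edge is a separate source. An arm is a value $x$ of $\mathbf X$, and its mean is
$$\mu_x=\mathbb E[Y\mid do(x)]=\mathbb E\,h(x,\omega_{\mathcal B}).$$
We call the distribution $P(v)$ of $\mathbf V$ the *logging law*.

**Confounding Bias** arises because $\mathbf X$ may depend on $\omega_{\mathcal B}$. Without selection, the natural bounds are $P(x,Y=1)\le\mu_x\le1-P(x,Y=0)$.

**Sample Selection Bias** is described by a binary node $S$ whose parents form any subset of $\mathbf V$. We assume $P(S=1\mid v)\ge\sigma$ for a known constant $\sigma>0$. The agent knows the *offline law* $p(v,y)=P(v,y\mid S=1)$. Note that $p(y\mid v)=P(y\mid v)$.

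The *c-components* are the connected components of the hypergraph $(\mathbf V,\mathcal E)$, so they are formed without $Y$. For $D\subseteq\mathbf V$, the c-factor $Q[D](v)$ is the probability that $f_i(v_{pa(i)},\omega)=v_i$ for all $i\in D$.

**Theorem 1 (C-component Factorization; Tian and Pearl 2002).** *We have $P(v)=\prod_DQ[D](v)$, where $D$ ranges over the c-components. If $P$ is strictly positive, then $Q[D](v)=\prod_{i\in D}P(v_i\mid v_1,\dots,v_{i-1})$ for every c-component $D$ and every topological order.*

## 3 Related Works

**Causal Bounds and Their Use in Bandits.** Balke and Pearl (1997) found sharp bounds in the instrumental model. For a given discrete distribution, sharp bounds solve polynomial programs (Zhang, Tian, and Bareinboim 2022; Duarte et al. 2024), and Bellot (2026) gives a graphical criterion for reducing to a linear program. Zaffalon et al. (2022) compute bounds under selection. Zhang and Bareinboim (2017), Sharma et al. (2020) and Gong et al. (2023) analyze regret given the bounds. These works treat one offline law at a time. We know of no earlier characterization of the best that a graph allows over all laws. The closest closed-form result is that of Jung and Kang (2026), who bound the divergence between observed and interventional rewards by a function of the propensity. Theorem 2 extends their Kullback–Leibler bound to several independent confounders.

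**Networks with Independent Hidden Sources.** Our proofs borrow several ideas from this area. Perfect agreement between variables restricts which sources they can depend on (Fritz 2012). Rare hidden tests can certify untested rounds, as in spot-checking protocols for randomness expansion (Miller and Shi 2016). Our upper bound adapts the edge-adding and face-splitting rules of Henson, Lal, and Pusey (2014), Evans (2016), and Ansanelli, Wolfe, and Spekkens (2025), while tracking what the reward can see. Ciudad Alañón et al. (2025) certify randomness, or its absence, for particular nonclassical distributions in networks. Here all sources are classical, and we prove that testing and splitting give the same exponent on every graph in our class.

## 4 Framework

Let $L_x$ and $U_x$ be the infimum and supremum of $\mu_x$ over all models on $\mathcal G$ with offline law $p$. Every valid prior causal bound contains $[L_x,U_x]$. An arm is *pruned* if $U_x<\mu^*$, where $\mu^*=\max_x\mu_x$. We measure the total information in the bounds by
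$$I(p)=\sum_x\bigl(1-(U_x-L_x)\bigr).$$
An identified arm contributes $1$, and an arm with a vacuous bound contributes $0$. If $\mu^*\le1-\Delta$, every pruned arm contributes more than $\Delta$, so
$$\#\{\text{pruned arms}\}\le I(p)/\Delta. \tag{1}$$
For the natural bounds, the corresponding sum is exactly $1$.

**Assumption 1.** No directed edge joins two logged variables in the same c-component.

This allows every latent factor model for the features, every directed graph whose sources are singletons, and combinations of the two. It places no restriction on which sources are confounders.

## 5 Pruning Arms under Confounding and Selection Biases

A log can show in two ways that the confounders did not influence it. The first is redundancy among the features, and the second is auditing.

### 5.1 Bounding via Redundancy

Write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws. The following bound does not need Assumption 1. All proofs are in the Appendix.

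**Theorem 2 (Causal Bound from Redundancy).** *If $P(v)>0$ and $x=v_{\mathbf X}$, then*
$$\mathrm{kl}\bigl(p(Y=1\mid v),\,\mu_x\bigr)\le\sum_{B\in\mathcal B}\log\frac{Q[\mathbf V\setminus B](v)}{P(v)}. \tag{2}$$

If no member of $B$ has a child in $\mathbf V$, its term is $-\log P(v_B\mid v_{\mathbf V\setminus B})$. This is at most $\log(1+o_B/\sigma)$, where $o_B=1/p(v_B\mid v_{\mathbf V\setminus B})-1$ is observable.

For example, place $n$ binary features on a path, with one source for each edge and a separate confounder for each feature. Let each feature be the XOR of uniform bits on its incident edges. The logging law is then uniform on the words of even parity, so every feature is determined by the others. The right side of (2) vanishes, and $2^{n-1}$ arms are identified. Their natural bounds have width $1-2^{1-n}$.

For small alphabets, the exact optimum contains a classical open problem of coding theory.

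**Proposition 1.** *Let $\mathbf V=\mathbf X$, with no directed edges. Let $\mathbf X$ be a source, and let the confounders be all subsets of size $d$, where $1\le d<n$. The maximum over offline laws of the number of arms with $L_x=U_x$ is the maximum size of a $k$-ary code of length $n$ and minimum distance at least $d+1$.*

We therefore seek a general answer for large $k$.

### 5.2 Bounding via Audits

Consider three features with $Y\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow X_3$. Let $X_1$ copy a value from the source that it shares with $X_2$. Occasionally, the source shared by $X_2$ and $X_3$ raises a flag. Both display the flag, and $X_2$ also reports a digit of the value that $X_1$ should have. Now $X_1$ cannot know when it is being tested, and $X_2$ cannot see the confounder. If the reports are always right, the confounder cannot affect $X_1$ in any round. Reports use few symbols, so this certificate costs few arms.

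We now define the general quantity. A *facet* is an inclusion-maximal source. The set $\Lambda(i)$ of *inputs* of $i$ consists of its parents and the facets containing it. Write $j\preceq i$ if $\Lambda(j)\subseteq\Lambda(i)$, and $j\prec i$ if the inclusion is strict. We say that $j$ *audits* $i$ if $j\not\preceq i$. A *class* is a maximal set of variables with the same inputs.

**Definition 2 (Audit Rank).** For a class $J$ and a facet $e\supseteq J$, consider chains $j_0,j_1,\dots,j_m$ in $e$ with $m\ge1$ and $j_0\in J$, in which each variable audits the previous one. Let $N(J,e)$ be the set of their endpoints $j_m$. Put
$$b(J,e)=\max\{|B\cap J|:B\in\mathcal B,\ B\supseteq N(J,e)\},\qquad c(J)=|J|-\min_{e\supseteq J}b(J,e),$$
where an empty maximum is $0$ and the minimum is over facets.

The network $\mathcal N$ has the vertices $\mathbf V$, with an arc $j\to i$ whenever $j\in pa(i)$ or $j\prec i$. For each class $J$ it also has $c(J)$ *seed* vertices, each with an arc to every member of $J$. The *audit rank* $r$ is the maximum number of vertex-disjoint paths from seeds to $\mathbf X$.

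Graph searches and one maximum flow compute $r$ in polynomial time. If $\mathbf V=\mathbf X$, then $r=\sum_Jc(J)$.

**Theorem 3 (Pruning Capacity).** *Let $\mathcal G$ satisfy Assumption 1 and have audit rank $r$.*

*(a) For every $k$ and every offline law $p$ in which $Y$ is independent of $\mathbf V$ given $\mathbf X$, we have $I(p)\le k^r$.*

*(b) There is a constant $C=C(\mathcal G)$ such that the following holds for all sufficiently large $k$ and every $\eta>0$. Some strictly positive logging law on $\mathcal G$ gives $U_x-L_x\le\eta$ on a fixed set of at least $(k-\log^Ck)^r$ arms, whatever the reward and selection mechanisms.*

When $\mathbf V=\mathbf X$, the condition in (a) is automatic, and therefore
$$\sup_pI(p)=(1-o(1))\,k^r .$$
When other variables are logged, every logging law can be paired with a reward that satisfies the condition. In that case $(1-o(1))k^r$ is the most that a logging law can guarantee over all reward mechanisms. The exponent depends neither on $\sigma$ nor on the parents of $S$.

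**Corollary 1.** *Under Assumption 1, suppose that $\mathbf V=\mathbf X$ and that every confounder is a singleton. Then $n-r$ is the number of c-components $D$ containing a confounded variable $i$ with $j\preceq i$ for all $j\in D$.*

In a semi-Markovian graph, such a c-component is a star of bidirected edges whose center is confounded and has all the parents of its leaves. Here a single vertex or a single edge counts as a star. These stars are the only obstruction to pinning down almost every arm.

The table gives examples with $\mathbf V=\mathbf X$ and no directed edges among the features. In every row, all features are confounded with the reward.

| Confounders | Other shared sources | $r$ |
|---|---|---|
| One feeding all features | Any | $0$ |
| One per feature | None | $0$ |
| One per $d$-subset | One feeding all features | $n-d$ |
| One per feature | Pairs forming a spanning star | $n-1$ |
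| One per feature | Pairs forming any other connected spanning graph | $n$ |

Instruments enter through the flow. If all sources are singletons, $r$ is the maximum number of vertex-disjoint directed paths from unconfounded variables to $\mathbf X$.

## 6 Online Bandit Learning with the Best Prior Causal Bounds

The agent now knows $\mathcal G$ and $p$ and plays $T$ rounds. Its expected regret is $T\mu^*-\mathbb E\sum_t\mu_{x_t}$. The lower bound below applies to all algorithms, including those that use more of $p$ than the intervals.

**Theorem 4 (Pruning and Regret).** *Suppose that Assumption 1 holds, that $\mathbf V=\mathbf X$, and that $k$ is sufficiently large.*

*(i) If $\mu^*\le1-\Delta$, at most $k^r/\Delta$ arms are pruned. In some model with $\mu^*=2/3$ and a strictly positive offline law, at least $(k-\log^Ck)^r-1$ arms are pruned.*

*(ii) Let $r<n$ and $T\ge k^n$. For every logging law and every algorithm, some model with that logging law has expected regret at least $\sqrt{k^nT}/50$.*

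*(iii) Let $r=n$. For every $T$, some strictly positive logging law and some algorithm have expected regret $O\bigl(\sqrt{nk^{n-1}T\log^Ck}\bigr)$ in all models with that logging law.*

## 7 Conclusion

The audit rank determines how many arms a logging policy can pin down, and it can be full even when no arm is identifiable from the graph. The optimal logging laws are designed and contain rare events, so we make no claim about typical logs or offline sample sizes. Three cases remain open: directed edges inside a c-component, mediators between the features and the reward, and the best case over reward mechanisms when $\mathbf V\ne\mathbf X$.

# Appendix

## A Conventions for the Proofs

**Finite sources.** We use the standard reduction of Rosset, Gisin, and Wolfe (2018). The finite vector consisting of $P(v,y)$, all c-factors and all arm means is an average over any one source. By Carathéodory's theorem, that source can be restricted to boundedly many values without changing the vector. Treating the sources in turn, we may assume that each has a number of values bounded in terms of $\mathcal G$ and $k$.

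**Acyclicity of $\mathcal N$.** If $j\in pa(i)$ and $i\prec i'$, then $j\in pa(i')$. A cycle of $\mathcal N$ containing a parent arc would therefore shorten to a directed cycle of $\mathcal G$. A cycle of strict inclusions is also impossible.

**Parent values.** Under Assumption 1, the parents of a c-component $D$ lie outside $D$. We write $z$ for their values. Then $Q[D]$ gives the law of the outputs $V_D(z,\omega)$ for each fixed $z$.

## B Proof of Theorem 2

Let $\pi$ be the product law of $\omega$, and let $\nu$ be its law given $\mathbf V=v$. Put $\alpha_B=P(\mathbf V=v\mid\omega_{-B})$, where $\omega_{-B}$ lists all sources other than $B$. Under $\nu$, the law of $\omega_B$ given $\omega_{-B}$ is $\pi_B$ conditioned on a set of measure $\alpha_B$. The usual tensorization argument for relative entropy, by the chain rule and convexity, gives
$$\mathrm{KL}(\nu_{\mathcal B}\,\|\,\pi_{\mathcal B})\le\sum_B\mathbb E_\nu\,\mathrm{KL}(\nu_{B\mid-B}\,\|\,\pi_B)=\sum_B\mathbb E_\nu\log\frac1{\alpha_B}.$$
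By Jensen's inequality, the term for $B$ is at most
$$\log\mathbb E_\nu\frac1{\alpha_B}=\log\frac{P(\alpha_B>0)}{P(v)}.$$
The equations of variables outside $B$ do not involve $\omega_B$. If $\alpha_B>0$, they must all hold at $v$. Hence $P(\alpha_B>0)\le Q[\mathbf V\setminus B](v)$.

Finally, the channel $\omega_{\mathcal B}\mapsto\mathrm{Bernoulli}(h(x,\omega_{\mathcal B}))$ has mean $P(Y=1\mid v)$ under $\nu$ and mean $\mu_x$ under $\pi$. The data processing inequality gives (2). ∎

## C Proof of Theorem 3(a)

We construct a model with the given logging law in which the confounders determine a list of at most $k^r$ arms that contains the logged arm. For $K\subseteq\mathbf V$ and a facet $e$, let $R_e$ be the smallest subset of $e$ that contains $K\cap e$ and contains every auditor in $e$ of each of its members.

**Lemma 1.** *There is a set $K$ such that $|J\setminus K|=c(J)$ for every class $J$, and every nonempty $R_e$ lies in a confounder.*

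**Lemma 2.** *For this $K$, every logging law on $\mathcal G$ has a model with the following property. There is a function $\xi$ of the confounders such that, for each $i\in K$, the variable $V_i$ is determined by $\xi$, by $V_{pa(i)}$, and by the $V_d$ with $d\notin K$ and $d\preceq i$.*

Take this model for a logging law that gives rise to $p$. By Menger's theorem, some set $\Pi$ of $r$ vertices of $\mathcal N$ meets all paths from seeds to $\mathbf X$. Let $\Pi'$ consist of the variables in $\Pi$, together with $J\setminus K$ for every class $J$ whose seeds all lie in $\Pi$. By Lemma 1, $|\Pi'|\le r$.

Call a variable *open* if it starts a path to $\mathbf X$, possibly of length zero, that avoids $\Pi$. We show by induction along $\mathcal N$ that every open variable $i$ is determined by $(\xi,V_{\Pi'})$. All seeds of its class $J$ lie in $\Pi$, so $J\setminus K\subseteq\Pi'$. This settles the case $i\notin K$. If $i\in K$, Lemma 2 determines $V_i$ from $\xi$, from $V_{J\setminus K}$, and from variables with an arc to $i$. Each of the latter is in $\Pi$ or is open, so the induction applies.

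Every feature is in $\Pi$ or is open. Thus $\mathbf X$ lies in a set $\mathcal A(\xi)$ of at most $k^r$ arms. With $\rho_x=P(x\in\mathcal A(\xi))$, we obtain
$$\sum_x\rho_x\le k^r. \tag{3}$$

Let $m_x=p(Y=1\mid x)$, chosen arbitrarily if $p(x)=0$. For any numbers $\theta_x\in[0,1]$, define the reward mean to be $m_x$ if $x\in\mathcal A(\xi)$ and $\theta_x$ otherwise. Keep the original selection mechanism. Since $p(Y=1\mid v)=m_{v_{\mathbf X}}$ by hypothesis, this model has offline law $p$. Its arm means are
$$\mu_x=\rho_xm_x+(1-\rho_x)\theta_x. \tag{4}$$
Hence $U_x-L_x\ge1-\rho_x$, and (3) gives $I(p)\le k^r$. ∎

### C.1 Proof of Lemma 1

For a class $J$, let $H_J$ be the set of variables strictly above it in the order $\prec$. For each facet $e\supseteq J$, the set $N(J,e)$ contains $H_J$ and is a union of classes. If it does not contain $J$, then no member of $J$ audits any of its elements, so they all lie in $H_J$. Therefore
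$$N(J,e)=H_J\quad\text{or}\quad N(J,e)\supseteq J\cup H_J. \tag{5}$$

If $c(J)=|J|$, put $K_J=\emptyset$. Otherwise $b(J,e)>0$ for every facet $e\supseteq J$, so each $N(J,e)$ lies in a confounder. Choose a confounder $B_J\supseteq H_J$ that maximizes $|B_J\cap J|$, and put $K_J=B_J\cap J$.

We claim that then, for every facet $e\supseteq J$, we have $b(J,e)=|K_J|$ and the set $K_J\cup N(J,e)$ lies in a confounder. In the first case of (5), both statements hold by the choice of $B_J$. In the second case, a confounder containing $N(J,e)$ contains $J\cup H_J$, so $K_J=J$ and both statements again hold. Thus $K=\bigcup_JK_J$ satisfies $|J\setminus K|=c(J)$.

Now let $e$ meet $K$. Of any two distinct classes, at least one audits the other, and reachability by chains in $e$ is transitive. So among the classes in $e$ that meet $K$, there is one, say $J$, such that all the others lie in $N(J,e)$. Then $R_e=K_J\cup N(J,e)$, which lies in a confounder. ∎

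### C.2 Proof of Lemma 2

We first record two facts. Let $R_e\ne\emptyset$ and $d\in e\setminus R_e$.

**(F1)** We have $d\preceq i$ for every $i\in R_e$, since otherwise $d$ would audit $i$.

**(F2)** For every facet $e'\ni d$, we have $R_e\subseteq R_{e'}$, with equality exactly when $d\notin R_{e'}$.

To prove (F2), note that $R_e\subseteq e'$ by (F1). So $R_e\cap R_{e'}$ contains $K\cap e$ and is closed under taking auditors in $e$. Minimality gives $R_e\subseteq R_{e'}$. If $d\notin R_{e'}$, the same argument gives the reverse inclusion. If $d\in R_{e'}$, the inclusion is strict.

For each nonempty set $R$ among the $R_e$, define
$$\mathcal F_R=\{e:R_e=R\},\qquad W_R=\bigcup_{e\in\mathcal F_R}(e\setminus R).$$
Let $\mathcal O_R$ be the set of facets outside $\mathcal F_R$ that meet $W_R$. By (F2), the sets $W_R$ are disjoint, and each $e'\in\mathcal O_R$ satisfies
$$R_{e'}\supsetneq R,\qquad e'\cap W_R\subseteq R_{e'}. \tag{6}$$

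**Construction.** Start with a model of the logging law and absorb each source into a facet containing it. The $f_i$ then use only facet sources. Fix the parent values $z$. We define new values $\tilde\omega_e$ for the facets. Put $\tilde\omega_e=\omega_e$ if $R_e=\emptyset$. Then treat the sets $R$ in order of decreasing size:

1. For $d\in W_R$, output $V_d=f_d(z,\omega_{\mathcal F_R},\tilde\omega_{\mathcal O_R})$. The values $\tilde\omega_{\mathcal O_R}$ are already defined, by (6).
2. Draw $\tilde\omega_{\mathcal F_R}$ from the prior law of $\omega_{\mathcal F_R}$, conditioned on producing these same outputs with the same $z$ and $\tilde\omega_{\mathcal O_R}$.

Step 2 reads its result from an independent random table $\xi_R$. The table holds one draw for each possible value of $(V_{W_R},z_{pa(W_R)},\tilde\omega_{\mathcal O_R})$. We store it in a confounder containing $R$, which exists by Lemma 1. Every variable outside $\bigcup_RW_R$ outputs $f_i(z,\tilde\omega)$. Let $\xi=(\xi_R)_R$.

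**The logging law is unchanged.** Neither $\omega_{\mathcal F_R}$ nor $\xi_R$ is used before stage $R$. Given the earlier stages, $\tilde\omega_{\mathcal F_R}$ therefore has its prior law. So $\tilde\omega$ has the same law as $\omega$. By step 2, every output equals $f_i(z,\tilde\omega)$. This holds for every $z$, so the c-factor of each c-component is unchanged, and Theorem 1 applies.

**The model respects $\mathcal G$.** By induction over the stages, each $i\in R$ can compute $\tilde\omega_{\mathcal F_R}$. Indeed, it sees $\xi_R$ and $\omega_{\mathcal F_R}$. It sees $z_{pa(W_R)}$ by (F1), and it can compute $\tilde\omega_{\mathcal O_R}$ by (6) and induction. It can thus carry out both steps. By (6), each $d\in W_R$ can compute the arguments that it needs in step 1. Any other variable $i$ has $R_e=\emptyset$ or $i\in R_e$ for each facet $e\ni i$, so it can compute its arguments too.

**Dependence on $\xi$.** If $i\in K$, then $i\in R_e$ for every facet $e\ni i$. Unwinding the table lookups expresses these $\tilde\omega_e$ through $\xi$, $z_{pa(i)}$, and the outputs $V_{W_R}$ with $i\in R$. Every $d$ in such a set $W_R$ lies outside $K$, and $d\preceq i$ by (F1). ∎

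## D Proof of Theorem 3(b)

We first construct the logging law.

**Linear code.** Give integer weights to the arcs of $\mathcal N$. Let $G_J$ be the $|J|\times c(J)$ matrix of weights from the seeds of $J$ to its members. Let $\lambda_{ji}$ be the weight of an arc $j\to i$ between variables. For seed values $(s_J)_J$, consider
$$A_J=G_Js_J,\qquad V_i=A_i+\sum_{j\in\mathbf V:\,j\to i}\lambda_{ji}V_j. \tag{7}$$
As $\mathcal N$ is acyclic, this makes $\mathbf X$ a linear function of the seeds. Some $r\times r$ minor of that function is a nonzero polynomial in the weights, because weight $1$ on $r$ disjoint paths and weight $0$ elsewhere give an identity submatrix. Each $c(J)\times c(J)$ minor of $G_J$ is also a nonzero polynomial.

Fix weights that make all these minors nonzero, and let $\kappa$ be the absolute value of their product. If $q\equiv1\pmod\kappa$, the minors are units in $\mathbb Z_q$. Over $\mathbb Z_q$, the solutions of (7) therefore give at least $q^r$ values of $\mathbf X$, and any $c(J)$ coordinates of $A_J$ determine $A_J$.

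**Flags.** Let $\ell=\lceil\log_2k\rceil$. Each alphabet contains the *ordinary* symbols $\mathbb Z_q$, the *alarms* $\#1,\dots,\#\ell$, and the *reports* defined below. Fix $\epsilon\in(0,1)$.

Each facet $e$ draws a flag, which is $0$ with probability $1-\epsilon$ and is otherwise uniform on $\{1,\dots,\ell\}$. A parent has flag $t$ if its value is $\#t$, and flag $0$ otherwise. Each class $J$ chooses a *home facet* $e\supseteq J$ that minimizes $b(J,e)$. This facet draws $s_J$ uniformly and independently.

**Outputs.** A variable is *quiet* if all its inputs have flag $0$. A quiet variable $i$ outputs its value in (7), reading any non-ordinary parent value as $0$. It can do so because every $j\prec i$ is also quiet and uses only inputs of $i$.

A variable $j$ that is not quiet outputs a report. The report lists the flags of all its inputs. For each nonzero flag value $t$ in this list, it also gives binary digit $t$ of $A_a$ for every variable $a$ whose home facet contains $j$.

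There are $(\log k)^{O(1)}$ alarms and reports, with constants depending on $\mathcal G$. For large $k$ we can therefore choose $q\equiv1\pmod\kappa$ with $q\ge k-\log^Ck$. Write $Q_0[D]$ for the c-factors of this model.

**Noise.** Replace each output, independently with probability $\delta>0$, by a uniform symbol. This gives a strictly positive logging law $P_\delta$ whose c-factors satisfy $Q_\delta[D]\to Q_0[D]$ as $\delta\to0$.

**Lemma 3.** *Let $\gamma\in(0,1]$. Suppose that a model with finite sources satisfies $\gamma Q_0[D]\le Q[D]\le Q_0[D]/\gamma$ for every c-component $D$. Then every solution $v$ of (7) satisfies*
$$|\mu_{v_{\mathbf X}}-P(Y=1\mid v)|\le|\mathcal B|\,\epsilon/\gamma .$$

Put $\gamma=\sigma^{4|\mathbf V|}$, and choose $\epsilon$ with $|\mathcal B|\epsilon/\gamma<\eta/2$. Selection changes probabilities by factors in $[\sigma,1/\sigma]$. So if a model shares its offline law with a model whose logging law is $P_\delta$, its own logging law $P'$ satisfies
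$$\sigma^2\le P'(v)/P_\delta(v)\le\sigma^{-2}\quad\text{for all }v. \tag{8}$$
Conditional probabilities then differ by factors in $[\sigma^4,\sigma^{-4}]$. By Theorem 1, $\gamma Q_\delta[D]\le Q'[D]\le Q_\delta[D]/\gamma$.

We claim that for small $\delta$, every model satisfying (8) has $|\mu_{v_{\mathbf X}}-P'(Y=1\mid v)|\le\eta/2$ at all solutions $v$ of (7). Otherwise, take violating models along a sequence $\delta\to0$. By Appendix A, their sources may be taken to have a common finite size. Pass to a subsequence on which $v$ and the functions $f_i$ are fixed, while the source probabilities and $h$ converge. The limit model satisfies the hypothesis of Lemma 3, and in particular gives $v$ positive probability. By continuity its gap is at least $\eta/2$, contradicting the lemma.

Fix such a $\delta$. All models with the same offline law share the value of $P'(Y=1\mid v)$. Hence $U_x-L_x\le\eta$ for at least $q^r$ arms $x=v_{\mathbf X}$. ∎

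### D.1 Proof of Lemma 3

Delete all source values of probability zero, and fix a c-component $D$. Since $Q[D]$ and $Q_0[D]$ have the same support, every output $V_D(z,\omega)$ is a possible output of the noiseless design at $z$.

**Step 1: a flag depends only on its facet and on $z$.** Every member of a facet $e$ shows the flag of $e$, with an ordinary output showing $0$. All members show the same flag. Since $e$ is maximal, any other source misses some member of $e$, and changing that source cannot change the flag. So the flag is a function $F_e(z,\omega_e)$. For every $z$ it takes all values $0,\dots,\ell$, and it is nonzero with probability at most $\epsilon/\gamma$.

**Step 2: displayed digits.** If $a$ is quiet, we can read $A_a$ from $(z,V_D)$ using (7). Say that $j$ *displays* digit $t$ of $A_a$ if its report contains that digit, or if $j=a$ is quiet. By the support condition, all displays of a given digit in one output vector agree.

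Changing a facet source or a parent value outside $\Lambda(j)$ does not change what $j$ displays. This is immediate for a report. For a quiet variable, the reading uses only its own output, its parents, and variables $d\prec j$, and none of these changes.

**Step 3: confounders cannot change quiet outputs.** Let $B\subseteq D$ be a confounder. Let $\omega$ and $\omega'$ differ only in the source $B$, and suppose that all of $D$ is quiet in both runs $(z,\omega)$ and $(z,\omega')$. We prove that the outputs agree, by induction over the classes in the order $\prec$.

Consider a class $J$ with home facet $e$. By induction and (7), for $a\in J$ the two values of $V_a$ agree exactly when the two values of $A_a$ agree. They do agree for $a\in J\setminus B$.

If $B\supseteq N(J,e)$, then $|J\setminus B|\ge|J|-b(J,e)=c(J)$. These coordinates determine $A_J$, so we are done.

Otherwise, fix $a\in J\cap B$. Some chain of auditors in $e$ leads from $J$ out of $B$. Members of $J$ have the same auditors, so we may start it at $a$. Stopping at its first exit gives $a=j_0,\dots,j_{m-1}\in B$ and $j_m\notin B$.

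Suppose that digit $t$ of $A_a$ differs in the two runs. Then $j_0$ displays different digits in them. We move this disagreement along the chain. Suppose that $j_u$, with $u<m$, displays different digits in two runs that differ only in the source $B$. Choose an input $g\in\Lambda(j_{u+1})\setminus\Lambda(j_u)$. Since $j_u\in B$, this input is not the source $B$. Give $g$ the same new value in both runs, chosen so that its flag is $t$. For a parent this value is $\#t$, and for a facet it exists by Step 1.

The new runs still differ only in the source $B$, and the displays of $j_u$ are unchanged. Now $j_{u+1}$ reports digit $t$ of $A_a$ in both runs, and it agrees with $j_u$ in each. So its two reports differ. Eventually the two reports of $j_m$ differ. This is impossible, because $j_m\notin B$.

**Step 4: conclusion.** Fix a solution $v$ of (7), and take all parent values from $v$. For a confounder $B$ that is a facet, let $\Gamma_B$ be the set of values of $\omega_B$ giving flag $0$. For any other confounder, let $\Gamma_B$ be the set of all its values.

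The event $\{\mathbf V=v\}$ requires $\omega_B\in\Gamma_B$ for every $B$. Starting from this event, changing one $\omega_B$ within $\Gamma_B$ keeps all flags at $0$ by Step 1, and so preserves the event by Step 3. The event is therefore the product of $\Gamma=\prod_B\Gamma_B$ with an event on the other sources. By independence,
$$P(Y=1\mid v)=\mathbb E\bigl[h(v_{\mathbf X},\omega_{\mathcal B})\mid\omega_{\mathcal B}\in\Gamma\bigr].$$
This differs from $\mu_{v_{\mathbf X}}$ by at most $P(\omega_{\mathcal B}\notin\Gamma)\le|\mathcal B|\epsilon/\gamma$. ∎

## E Proofs of Proposition 1 and Corollary 1

**Proposition 1.** Let the common source draw a uniform word from a code of distance at least $d+1$. Selection preserves the support, so in every compatible model the coordinates outside any confounder determine the word. Theorem 2 then identifies the mean of every codeword.

Conversely, an identified arm $x$ has $P(x)>0$, since otherwise $h(x,\cdot)$ is unconstrained. Suppose that another word in the support agrees with $x$ outside a confounder $B$. Generate $\mathbf X\setminus B$ from the common source. Generate the coordinates in $B$ from their conditional law, using a random table stored in $\omega_B$ and indexed by $\mathbf X\setminus B$. With positive probability, the table makes $x$ impossible. The reward construction in (4) then gives $U_x>L_x$, a contradiction. Hence the identified arms form a code of distance at least $d+1$. ∎

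**Corollary 1.** A nonempty set $N(J,e)$ contains a variable outside $J$. With singleton confounders, therefore, $b(J,e)=1$ if $J$ contains a confounded variable and $N(J,e)=\emptyset$, and $b(J,e)=0$ otherwise.

So $c(J)=|J|-1$ exactly when $J$ contains a confounded variable $i$ and every $j$ sharing a facet with $i$ satisfies $j\preceq i$. Otherwise $c(J)=|J|$. In the former case, every facet of such a variable $j$ contains $i$, so these variables make up the whole c-component. At most one class in a c-component has this property. The result follows from $r=\sum_Jc(J)$. ∎

## F Proof of Theorem 4

**(i)** The upper bound follows from (1) and Theorem 3(a). For the lower bound, use Theorem 3(b) with $\eta=1/4$. Let $h=2/3$ for one arm and $h=1/3$ for all others. Every suboptimal arm in the set given by that theorem has $U_x\le7/12<2/3$.

**(ii)** Use the model of Appendix C with all $m_x=1/2$. The offline law is the same for every choice of $(\theta_x)$. By (3), for $k\ge4$ the number $m$ of arms with $\rho_x\le1/2$ satisfies $m\ge k^n-2k^r\ge k^n/2\ge2$.

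Take all $\theta_x=1/2$. The algorithm pulls one of these $m$ arms at most $T/m$ times in expectation. By (4), we can raise that arm's mean alone by $\beta=\frac14\sqrt{m/T}\le\frac14$. Since $\mathrm{kl}(\frac12,\frac12+\beta)\le4\beta^2$, the two laws of the online history have divergence at most $1/4$. By Pinsker's inequality, the raised arm is pulled at most $T/m+T/\sqrt8\le0.86\,T$ times in expectation in the new model. The regret is at least $0.14\,\beta T\ge\sqrt{k^nT}/50$.

**(iii)** Use Theorem 3(b) with $\eta=1/T$. From its set of arms, keep only one with the largest $L_x$. Keep also all arms outside the set, of which there are at most $nk^{n-1}\log^Ck$. The best retained arm has mean at least $\mu^*-1/T$. The MOSS algorithm has expected regret $O(\sqrt{mT})$ on any $m$ arms with rewards in $[0,1]$ (Audibert and Bubeck 2009). Running it on the retained arms proves the claim. ∎
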